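# No Deterministic Descent Step Size Rule Makes the DFP or BFGS Method Converge on All C¹ Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider all deterministic step size rules that never increase the objective and use only its values and gradients on the search half-lines. For each such rule, each method of the convex Broyden class (DFP and BFGS included) and each $n\ge 9$, we construct a $C^1$ function on $R^n$ with bounded level sets on which the iterates converge to a nonstationary point. Suppose further that the rule gains a fixed fraction of the possible decrease along quadratic lines on which the unit step is too long, as the Armijo, Goldstein and Wolfe rules do. Then, in sufficiently high dimension, the BFGS method also fails on a function with Lipschitz gradient, which is $C^2$ if the rule is finite. The same holds for DFP if the rule is exact along such lines.

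**Key words.** Unconstrained optimization, step size rule, BFGS method, DFP method, nonconvergence

## 1. Introduction

The quasi-Newton methods of the convex Broyden class minimize a function $f$ on $R^n$ as follows. We write $g_k=\nabla f(x_k)$ and $B_k=H_k^{-1}$, and fix a parameter $\phi\in[0,1]$.

**Main algorithm.**

*Step 0.* Set $x_0=0$, $H_0=I$, $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise put $d_k=-H_kg_k$.

*Step 2.* Obtain $\alpha_k>0$ from a step size rule and put $x_{k+1}=x_k+\alpha_kd_k$.

*Step 3.* With $s=x_{k+1}-x_k$, $y=g_{k+1}-g_k$ and $B=B_k$, put

$$B_{k+1}=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\phi\,s^TBs\Big(\frac y{s^Ty}-\frac{Bs}{s^TBs}\Big)\Big(\frac y{s^Ty}-\frac{Bs}{s^TBs}\Big)^T, \tag{1}$$

increase $k$ by one and return to Step 1.

The choice $\phi=0$ gives the BFGS method, and $\phi=1$ the DFP method.

Rohn [1] proposed a finite step size rule based on quadratic interpolation and studied it for $f\in C^1$. He found that it works best with DFP and BFGS. His convergence result for DFP, however, assumes that $x_{k+1}-x_k\to0$ and that $H_k$ has a positive definite limit. Could a better rule do without assumptions on the run?

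For the other methods treated in [1] it can, at least when the gradient is Lipschitz and the level sets are bounded. This is classical for steepest descent. Rules that ensure $\liminf\|g_k\|=0$ were given by Al-Baali [2] for the Fletcher–Reeves method and by Grippo and Lucidi [3] for the Polak–Ribière method. The latter method can fail with exact line searches (Powell [4]), so the failure of one rule does not exclude the success of another.

The BFGS method with Wolfe steps converges for smooth convex functions (Powell [5]). Nonconvex counterexamples are known for Wolfe steps (Dai [6], Diao [7]), for exact steps (Mascarenhas [8, 9]), and for unit steps that are also exact (Dai [10]). Liu, Wang, Wen, Yuan and Zhang [11] showed that DFP with Wolfe steps can fail even for uniformly convex functions. Each of these examples fixes its steps in advance and says nothing about a rule that would choose other steps. Convergence can be restored by changing the update (Li and Fukushima [12]). The question is whether changing the rule alone can restore it; cf. [6, 13].

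We prove two negative results, each for a whole class of deterministic descent rules. Theorem 3.1 is set in the class $C^1$ used in [1] and covers every such rule and every $\phi\in[0,1]$. Theorem 3.2 gives counterexamples with Lipschitz gradient under a mild condition on the rule, which has to be strengthened for DFP. It implies that no further tests on the search half-lines, added to the Wolfe or Goldstein conditions, make BFGS globally convergent. Section 2 defines the rules and prepares the construction, and Section 3 contains the theorems.

## 2. The rules

Call $f$ *admissible* if it has a Lipschitz gradient and bounded level sets. Let $L_k=\{x_k+\alpha d_k;\ \alpha\ge0\}$.

**Definition 2.1.** A *step size rule* assigns to each iteration of the main algorithm on an admissible $f$, with $H_k$ positive definite, a number $\alpha_k>0$ such that

(i) $f(x_k+\alpha_kd_k)\le f(x_k)$;

(ii) $\alpha_k$ is determined by the values of $f$ and $\nabla f$ on $L_0\cup\dots\cup L_k$.

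The rule is *finite* if it computes $\alpha_k$ from its earlier evaluations and finitely many evaluations of $f$ and $\nabla f$ on $L_k$.

Thus a rule may use $k$, $H_k$, the whole history, and the full gradient at any trial point. By (ii), it also applies to any $C^1$ function whose data on each $L_0\cup\dots\cup L_k$ agree with those of some admissible function.

**Condition Q($\tau$)**, where $0<\tau\le1$. Suppose that $f(x_k+\alpha d_k)$ coincides for $0\le\alpha\le1$ with a strictly convex quadratic having minimizer $\alpha^*\le1/2$, and exceeds $f(x_k)$ for $\alpha>1$. Then the rule returns

$$\tau\alpha^*\le\alpha_k\le(2-\tau)\alpha^* .$$

We first describe the idea informally. We reveal $f$ one half-line at a time, in the manner of the resisting oracles of Nemirovsky and Yudin [14]. As in [4, 6, 8–10], steps and gradients come first and $f$ is interpolated afterwards; Whitney's theorem was used for this purpose by Mascarenhas. Along each half-line $f$ starts as a convex quadratic, so the rule only chooses a relative step $t\in(0,2]$. Across the half-line we give the gradient a component that is small in the Euclidean norm but dominant in the norm of $H_k$. This component makes the next direction nearly independent of $t$, and we can then steer the method.

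We omit the index $k$ when possible and write $+$ for $k+1$. Put

$$G=g^THg,\qquad p=-Hg/G,\qquad M=H-Gpp^T,\qquad N=B-gg^T/G .$$

Then $g^Tp=-1$, the matrices $M$ and $N$ are positive semidefinite, and $Mg=Np=0$. The following formulas extend identities known for exact line searches (cf. Powell [15]).

**Proposition 2.1.** Let $\Delta>0$, $t>0$, $v\ne0$, $v^Tp=0$, $z=v-g$, and suppose that $s=t\Delta p$, $y=tz$. Put

$$\theta=t-1,\qquad \omega=v^THv,\qquad h=Hv/\omega,\qquad 1/Q=1/\omega+\phi/G .$$

Then $s^Ty=t^2\Delta>0$, $\ g_+=v+\theta z$, $\ z^TH_+z=\Delta$, and

$$B_+=N+\frac{zz^T}\Delta+\phi\frac{vv^T}G,\qquad H_+=M-\omega hh^T+Q(p-h)(p-h)^T+\Delta pp^T, \tag{2}$$

$$G_+=Q+\theta^2\Delta,\qquad G_+p_+=Q(p-h)-\theta\Delta p . \tag{3}$$

Moreover, with $\beta=Q/G_+$, $\ b=z-\theta\Delta v/Q$ and $r=tp-\theta h$,

$$N_+=N-vv^T/\omega+\beta\, bb^T/\Delta,\qquad M_+=M-\omega hh^T+\beta\Delta\, rr^T . \tag{4}$$

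*Proof.* Since $Bs=-t\Delta g/G$, the vector in parentheses in (1) equals $v/(t\Delta)$. This gives the formula for $B_+$.

We have $h^Tg=0$ and $h^Tv=h^Tz=p^Tz=1$. Hence $B_+p=z/\Delta$ and $B_+(p-h)=-v/Q$, while $B_+Hx=x$ whenever $x$ is orthogonal to $p$ and $h$. The second matrix in (2) maps $z$, $v$ and such $x$ to $\Delta p$, $-Q(p-h)$ and $Hx$. It is therefore the inverse of $B_+$. Applying it to $g_+=v+\theta z$ gives (3).

For (4), put $c_1=(Q/G_+)^{1/2}$, $c_2=\theta(\Delta/G_+)^{1/2}$ and use the identity

$$aa^T+\tilde a\tilde a^T=(c_1a+c_2\tilde a)(c_1a+c_2\tilde a)^T+(c_1\tilde a-c_2a)(c_1\tilde a-c_2a)^T,$$

first with $a=v/\sqrt Q$, $\tilde a=z/\sqrt\Delta$, and then with $a=-\sqrt Q(p-h)$, $\tilde a=\sqrt\Delta\,p$. ∎

Next we keep the half-lines apart. Superscripts denote coordinates. Write $\sigma_k=\Delta_kp_k$, so that $L_k=\{x_k+t\sigma_k;\ t\ge0\}$ and $x_{k+1}=x_k+t_k\sigma_k$. For $x\in L_j$, $y\in L_k$ with $j<k$, the *path* from $x$ to $y$ is the polygon $x,x_{j+1},\dots,x_k,y$. For $j=k$ it is the segment from $x$ to $y$. Let $V_i$ be the variation of the first coordinate along the piece of the path on $L_i$.

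**Proposition 2.2.** Let $\sigma_k^{(1)}>0$, and let the slopes $m_k=\sigma_k^{(2)}/\sigma_k^{(1)}$ increase strictly within $[-1,0]$. Then

$$V_j+\dots+V_k\le\frac{5\|x-y\|}{m_{j+1}-m_j}. \tag{5}$$

*Proof.* The function $x^{(2)}-m_jx^{(1)}$ is constant on $L_j$. Along the piece on $L_i$, $i>j$, it increases by at least $(m_{j+1}-m_j)V_i$. Hence $V_{j+1}+\dots+V_k\le2\|x-y\|/(m_{j+1}-m_j)$. Also $V_j\le\|x-y\|+V_{j+1}+\dots+V_k$. ∎

In particular, the half-lines meet only where one starts from its predecessor. For each $J$, the set $\bigcup_{j<J}L_j$ has positive distance from $\bigcup_{k>J}L_k$, because a path between them contains the segment from $x_J$ to $x_{J+1}$.

We use Whitney's extension theorem ([16]; [17, Chapter VI]) in the following form. Let $S\subset R^n$ be bounded, let $\psi:S\to R$ and $\Psi:S\to R^n$, and put

$$e(x,y)=\|\Psi(y)-\Psi(x)\|+\frac{|\psi(y)-\psi(x)-\Psi(y)^T(y-x)|}{\|y-x\|}.$$

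Then $\psi$ has an extension to $R^n$ with gradient $\Psi$ on $S$ which

- **(W1)** is $C^1$, if $e(x,y)\to0$ uniformly as $\|x-y\|\to0$;
- **(W2)** has a Lipschitz gradient, if $e(x,y)/\|x-y\|$ is bounded;
- **(W3)** is $C^2$, if $e(x,y)/\|x-y\|\to0$ uniformly as $\|x-y\|\to0$.

The data pass to the closure of $S$ by continuity, and in (W3) the prescribed second derivatives are zero. Since $e(y,x)\le2e(x,y)$, one order of each pair suffices. If $\psi$ is obtained by integrating $\Psi$ along the half-lines, then

$$\psi(y)-\psi(x)-\Psi(y)^T(y-x)=-\int_{\rm path}(x'-x)^T\,d\Psi(x'). \tag{6}$$

Both counterexamples are built by the following scheme. Fix a smooth function $\chi:R^n\to[0,1]$ whose support is a ball and which equals 1 on a large ball around the origin.

**Construction 2.1.** Start from $x_0=0$, suitable $g_0$ and $H_0$, and $\tilde f(x_0)=-1$.

*Step A.* Choose $\Delta_k>0$ and a locally Lipschitz vector field $g(\cdot)$ on $L_k$ with $g(x_k)=g_k$. Require $g(x_k+t\sigma_k)^T\sigma_k$ to equal $\Delta_k(t-1)$ for $t\le3$ and to be positive for $t>3$. Define $\tilde f$ on $L_k$ by integrating this field.

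*Step B.* Give the rule the values and gradients on $L_k$ of

$$f=\chi\tilde f+(1-\chi)\|x\|^2, \tag{7}$$

computed with $g(\cdot)$ in place of $\nabla\tilde f$. Let $x_{k+1}=x_k+t_k\sigma_k$ be its answer.

*Step C.* Put $g_{k+1}=g(x_{k+1})$, apply (1), and return to Step A.

We shall check inductively that Proposition 2.2 applies, and that $x_k$ and $\sigma_k$ have bounds independent of the rule and of $\chi$. So $\chi$ can be fixed in advance to equal 1 near all the segments $\{x_k+t\sigma_k;\ 0\le t\le2\}$.

On finitely many half-lines, (5) shows that paths have length $O(\|x-y\|)$. Hence (6) gives $e(x,y)=O(\|x-y\|)$ there, within the support of $\chi$. By (W2), the data in Step B belong to an admissible function, so the rule must answer. For $t>2$, both $\tilde f$ and $\|x\|^2$ exceed $f(x_k)\le-1$. Therefore $0<t_k\le2$.

It is harmless that our $H_0$ is not $I$, since it does not depend on the rule. Indeed, the substitution $x=H_0^{1/2}\bar x$ turns $H_0$ into $I$. It preserves (1), Definition 2.1 and Condition Q($\tau$).

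## 3. Nonconvergence properties

For an index set $P$, let $E_P$ be the matrix whose columns are the unit vectors $e_i$, $i\in P$, and let $x_P=E_P^Tx$.

**Theorem 3.1.** Let $n\ge9$ and $\phi\in[0,1]$. For every step size rule there is an $f\in C^1(R^n)$ with bounded level sets such that the main algorithm generates an infinite sequence, with $s^Ty>0$ at every step, which converges to a point $x_*$ with $\nabla f(x_*)\ne0$.

*Proof.* Let $\rho_0>0$ be small. All constants in $O(\cdot)$ are absolute. Put

$$\rho_k=2^{-k}\rho_0,\qquad w_0=\rho_0^{12},\qquad w_{k+1}=\rho_k^{14}w_k,\qquad \Delta_k=w_{k+5}.$$

Let $\delta_k=\rho_k^3$ for even $k$ and $\delta_k=0$ for odd $k$. Let $P=\{1,2\}$ and $R=E_P^TME_P$. We shall maintain

$$\tfrac12w_k\le G\le2w_k,\quad \|p\|\le2w_k^{-1/2},\quad \|M\|\le2,\quad R\succeq\tfrac12I,\quad \|g-e_3\|\le\tfrac12 . \tag{8}$$

We shall also maintain a vector $\xi=\xi_k$ that is close to $g$ but very short in the norm of $H$:

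$$\begin{aligned}\|g-\xi\|&\le\rho_k^6,& \xi^TH\xi&\le9w_{k+2}&&(k\text{ even}),\\ \|g-\xi\|&\le72\rho_k^3,& \xi^TH\xi&\le w_{k+3}&&(k\text{ odd}).\end{aligned} \tag{9}$$

Let $H_0$ be the unit matrix with its third diagonal entry replaced by $w_2$, and let

$$\xi_0=e_3,\qquad g_0=e_3-(w_0/6)^{1/2}(e_1-e_2+2e_4).$$

Then (8) and (9) hold, with $\|M_0\|\le1$ and $R_0\succeq\frac23I$. Also $p_0^{(1)}>0$ and $m_0=-1$.

(a) *The field on $L_k$.* Choose $\nu$ with $\nu^TH\nu=1$ such that

$$\nu^{(3)}=0,\qquad p^T\nu=0,\qquad (H\nu)_P=0,\qquad z_j^T\nu=0\quad(\max\{0,k-4\}\le j<k).$$

This is possible because there are at most eight linear conditions. The earlier vectors $z_j,v_j$ are bounded, by (8) and (11) below. So (2) gives

$$\nu^TB\nu\le\|\nu\|^2\Big(1+\sum_{j\le k-5}\frac{\|z_j\|^2}{w_{j+5}}+\sum_{j<k}\frac{\|v_j\|^2}{G_j}\Big)=O(\|\nu\|^2/w_k).$$

Since $\|\nu\|^4\le(\nu^TH\nu)(\nu^TB\nu)$, we obtain $\|\nu\|=O(w_k^{-1/2})$. Put

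$$\tilde v=(1+\delta)\xi+w_{k+1}^{1/2}\big(\nu-E_PR^{-1}(\rho,-\rho^2)^T\big),\qquad v=\tilde v+(p^T\tilde v)g,\qquad z=v-g .$$

Then $v^Tp=0$ and $Hv=M\tilde v$. In Step A take

$$g(x_k+t\sigma_k)=g_k+\min\{t,3\}\,z .$$

We have $|p^T\xi|\le(\xi^TH\xi/G)^{1/2}=O(\rho^{14})$, and therefore $p^T\tilde v=O(\rho^8)$. Consequently

$$\zeta:=v-(1+\delta)\xi=O(\rho^7), \tag{10}$$

$$z=\delta\xi-(g-\xi)+\zeta=O(\rho^3). \tag{11}$$

(b) *Verification of (8).* Let $t\in(0,2]$ be the answer of the rule. In the seminorm of $M$, the vector $\nu$ has length 1, and the other terms of $w_{k+1}^{-1/2}\tilde v$ have length $O(\rho)$. Hence $\omega$, $Q$ and $G_+$ are all of the form $w_{k+1}(1+O(\rho))$.

Furthermore $\|h\|^2\le2/\omega$. Since $\|M\xi\|=O(\rho^7w_{k+1}^{1/2})$, we have

$$h_P=-\omega^{-1}w_{k+1}^{1/2}\big((\rho,-\rho^2)^T+O(\rho^7)\big).$$

By (3), $p_+=-\beta h+O(\|p\|)$, where $\|p\|=O(\rho^7w_{k+1}^{-1/2})$. It follows that

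$$\|p_+\|\le2w_{k+1}^{-1/2},\qquad p_+^{(1)}\ge\tfrac12\rho\,w_{k+1}^{-1/2},\qquad m_{k+1}=-\rho_k+O(\rho_k^6). \tag{12}$$

By (4) and (11),

$$\|M_+\|\le\|M\|+O(\rho),\qquad R_+\succeq R-O(\rho^2)I,\qquad g_+-g=O(\rho^3).$$

Summed over all steps, these changes are $O(\rho_0)$. So (8) persists.

(c) *Verification of (9).* If $k$ is even, put $\xi_+=z/\delta$. Then $\xi_+^TH_+\xi_+=\Delta/\delta^2\le w_{k+4}$. By (11), $\|z\|\le3\rho^3$ and $\|\xi_+-\xi\|\le2\rho^3$. Thus $\|g_+-\xi_+\|\le9\rho_k^3=72\rho_{k+1}^3$.

If $k$ is odd, put $\xi_+=\xi+\theta z$. Then $g_+-\xi_+=\zeta$, whose norm is at most $\rho_{k+1}^6$. By (2) and the Cauchy–Schwarz inequality,

$$\xi^TH_+\xi\le\xi^TH\xi\,\big(1+Q(G^{-1/2}+\omega^{-1/2})^2+\Delta/G\big)\le4w_{k+3}.$$

Together with $z^TH_+z=w_{k+5}$, this gives $\xi_+^TH_+\xi_+\le9w_{k+3}$. The induction is complete.

(d) *The function.* The numbers $\|\sigma_k\|\le2w_{k+5}w_k^{-1/2}$ are summable, so $x_k\to x_*$. By (8) and (11), $g_k\to g_*\ne0$. By (12), Proposition 2.2 applies, with $m_{j+1}-m_j\ge\rho_j/2$. Also by (12), the piece of a path on $L_i$ has length $O(V_i/\rho_i)$.

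Let $S$ be the part of $\bigcup L_k$ in the support of $\chi$. On $S$ put $\psi=\tilde f-g_*^Tx$ and $\Psi=g(\cdot)-g_*$. Then $\Psi=O(\rho_i^3)$ on $L_i$. For $x\in L_j$ and $y\in L_k$ with $j\le k$, inequality (5) gives

$$|\psi(y)-\psi(x)|=O\Big(\sum_{i\ge j}\rho_i^2V_i\Big)=O(\rho_j\|x-y\|).$$

Hence $e(x,y)=O(\rho_J)$ whenever $j\ge J$.

If $j<J$ and $\|x-y\|$ is small enough, then $k\le J$. In that case $e(x,y)$ is at most $\|x-y\|$ times a constant depending on $J$. Since $J$ is arbitrary, (W1) applies.

So $\tilde f$ has a $C^1$ extension, and (7) defines $f$. By Definition 2.1(ii), the run on $f$ is the one constructed. Finally, $\nabla f(x_*)=g_*$ by continuity. ∎

**Comment.** In Theorem 3.1 we have $x_{k+1}-x_k\to0$. So the assumption on the matrices in [1, Proposition 3.3] cannot be dropped, whichever rule of Definition 2.1 replaces the one used there.

For smoother functions we cannot expect every rule to produce a nonstationary limit, because Pu and Yu [18] excluded this for exact line searches. In the next theorem the iterates oscillate instead.

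**Theorem 3.2.** Let either $0\le\phi<1$ and $0<\tau\le1$, or $\phi=\tau=1$. There is an $n_0=n_0(\phi,\tau)$ with the following property. For every $n\ge n_0$ and every step size rule satisfying Q($\tau$), there is an admissible $f$ on $R^n$ such that the main algorithm generates an infinite sequence, with $s^Ty>0$ at every step, and

$$\inf_k\|\nabla f(x_k)\|>0 .$$

If the rule is finite, $f$ can in addition be taken in $C^2(R^n)$.

*Proof.* Let $T$ be a large integer. Positive constants $c$ and the constants in $O(\cdot)$ depend only on $\phi$ and $\tau$. Those in $O_T(\cdot)$ may also depend on $T$. None of them depends on $n$, $k$ or the rule.

(a) *The prescribed coordinates.* Put

$$\eta_k=e^{-k/(20T)},\qquad \Delta_k=\eta_k^{20}.$$

Let $q=T^{3/2}$ if $\phi<1$, and $q=T^{1/2}$ if $\phi=1$. Let

$$P=\{1,2,3\},\qquad W=\{4,5\},\qquad u_k=x_k^{(3)},\qquad a(u)=(\cos u,\sin u)^T.$$

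Divide the iterations into blocks $jT\le k<(j+1)T$. In such a block put $\ell_k=\pm\sin(\pi(k/T-j))$, with the minus sign exactly when $u_{jT}>0$. Finally, put

$$D_k=\Delta_k^{-1}\operatorname{diag}(\eta_k,\eta_k^2,1),\qquad \bar p_k=D_k(1,-1,\ell_k)^T.$$

Since $\ell_{jT}=0$, the vector $\bar p_{k+1}$ is known before step $k$. We shall maintain

$$G_k=q\Delta_k,\qquad (p_k)_P=\bar p_k,\qquad (g_k)_W=a(u_k). \tag{13}$$

These relations imply $\|g_k\|\ge1$, $\sigma_k^{(1)}=\eta_k$ and $m_k=-\eta_k$, so Proposition 2.2 applies. They also imply $u_{k+1}=u_k+t_k\ell_k$, and the choice of signs gives $|u_k|\le2T$.

The field below will make $\tilde f$ quadratic on the whole of $L_k$, where $\alpha=t/q$. Using the bounds of part (e), we choose $\chi=1$ near all the segments $0\le t\le q$. Condition Q($\tau$) then gives

$$\tau\le t_k\le2-\tau .$$

Start from $g_0=e_4+e_6$, $\ p_0=e_1-e_2-e_6$ and

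$$H_0=qp_0p_0^T+TE_PE_P^T+T^{-1}\big((e_4-e_6)(e_4-e_6)^T+e_5e_5^T\big)+\sum_{i>6}e_ie_i^T .$$

Then (13) holds for $k=0$. The matrices $R=E_P^TME_P$ and $X=E_W^TNE_W$ satisfy $R_0=TI$ and $X_0\succeq TI$.

For $t\ge0$ let $\theta=\min\{t-1,1\}$ if $\phi<1$, and $\theta=0$ if $\phi=1$. In both cases $\theta=t-1$ at the accepted step. Define the following functions of $t$:

$$Q=q\Delta_{k+1}-\theta^2\Delta,\qquad \frac1\omega=\frac1Q-\frac\phi G,$$

$$\bar h=\bar p_k-\bar p_{k+1}-\frac{\theta\Delta}Q(\bar p_k+\theta\bar p_{k+1}),\qquad \bar v=a(u)+\frac{a(u+t\ell)-a(u)}t,$$

the last extended continuously to $t=0$. In both cases

$$c\,T^{3/2}\Delta\le\omega=O(T^{3/2}\Delta),\quad \frac{\theta\Delta}Q=O(T^{-3/2}),\quad D^{-1}\bar h=O(T^{-1}),\quad \bar v=O(1). \tag{14}$$

The derivatives with respect to $t$ satisfy the same upper bounds. In part (c) we find $v=v(t)$ with

$$v^Tp=0,\qquad v^THv=\omega,\qquad v_W=\bar v,\qquad (Hv)_P=\omega\bar h . \tag{15}$$

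In Step A we then take

$$g(x_k+t\sigma_k)=(1-t)g_k+t\,v(t). \tag{16}$$

By (3), relations (13) hold at $k+1$ whichever step the rule accepts. Parts (b)–(e) are to be read as one induction on $k$.

(b) *Two lower bounds.* We claim that

$$R_k\succeq cT\Delta_kD_k^2,\qquad X_k\succeq cT\Delta_k^{-1}I. \tag{17}$$

By (4), (14), $\beta\ge1/2$ and $t_j\ge\tau$,

$$R_{j+1}-R_j\succeq c\Delta_j\bar p_j\bar p_j^T-O(T^{-1/2})\Delta_jD_j^2,$$

$$X_{j+1}-X_j\succeq c\Delta_j^{-1}(z_j)_W(z_j)_W^T-O(T^{-3/2})\Delta_j^{-1}I .$$

The diagonal entries of $\Delta_jD_j^2$ grow by a factor of at least $e^{0.8/T}$ per step. So the negative terms for $j<k$ add up to $O(T^{1/2})\Delta_kD_k^2$ and $O(T^{-1/2})\Delta_k^{-1}I$, respectively. For $k<2T$, the claim now follows from the initial values.

For $k\ge2T$, consider the positive terms of the last complete block. Those for $R$ form, after scaling, $T$ times a Riemann sum for the Gram matrix of the functions

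$$e^{0.45s},\qquad -e^{0.4s},\qquad \pm e^{0.5s}\sin\pi s\qquad(0\le s\le1).$$

These functions are linearly independent, which proves the first bound for large $T$.

The vector $(z_j)_W$ is the chord $a(u_{j+1})-a(u_j)$ divided by $t_j$. In the middle half of the block $|\ell_j|\ge1/2$. There these vectors have length at least $c$, and consecutive ones form an angle between $\tau/2$ and $2$. Each consecutive pair therefore contributes at least $c\Delta_j^{-1}I$. This proves the second bound.

(c) *Solution of (15).* In part (e) we show that there is a vector $\nu$, independent of $t$, with

$$\nu_W=0,\quad (H\nu)_P=0,\quad p^T\nu=0,\quad \nu^TH\nu=1,\quad \|\nu\|\le\eta^{-1},\quad \|H\nu\|\le\eta^{-1}. \tag{18}$$

Write $a=a(u_k)$ and look for $v$ in the form

$$v=NE_W\lambda+E_P\mu+(\bar p^T\mu)g+\gamma\nu . \tag{19}$$

Then $v^Tp=0$ and

$$Hv=E_W\lambda+(a^T\lambda)p+ME_P\mu+\gamma H\nu . \tag{20}$$

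The remaining conditions of (15) become

$$\begin{pmatrix}X&a\bar p^T\\ \bar pa^T&R\end{pmatrix}\begin{pmatrix}\lambda\\ \mu\end{pmatrix}=\begin{pmatrix}\bar v\\ \omega\bar h\end{pmatrix},\qquad \gamma^2=\omega-\bar v^T\lambda-\omega\bar h^T\mu .$$

By (17), $(a^TX^{-1}a)(\bar p^TR^{-1}\bar p)=O(T^{-2})$. So the matrix of this system is at least $\frac12\operatorname{diag}(X,R)$. Hence both $\lambda^TX\lambda+\mu^TR\mu$ and $\bar v^T\lambda+\omega\bar h^T\mu$ are at most

$$4\big(\bar v^TX^{-1}\bar v+\omega^2\bar h^TR^{-1}\bar h\big)=O(\Delta).$$

In particular $\omega/2\le\gamma^2\le\omega$, and we take $\gamma>0$. Using (17) again, we get

$$\lambda=O(T^{-1/2}\Delta),\qquad \mu=O(\Delta^{1/2}),\qquad \bar p^T\mu=O(T^{-1/2}),\qquad \gamma=O_T(\Delta^{1/2}). \tag{21}$$

The matrix of the system does not depend on $t$, so the derivatives with respect to $t$ also satisfy (21).

(d) *The other coordinates.* Put $\Gamma=NE_WX^{-1}$ and $\Pi=ME_PR^{-1}$. For $y\in\{g,v,b\}$ write $\hat y=y-\Gamma y_W$, and for $x\in\{p,h,r\}$ write $\hat x=x-\Pi x_P$. Formulas (18)–(21) give

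$$\|\hat v\|\le O(T^{-1/2})\|\hat g\|+O_T(\eta^9),\qquad \|\hat h\|\le O(T^{-2})\|\hat p\|+O_T(\eta^{-11}). \tag{22}$$

The first bound also holds for $d\hat v/dt$. At the accepted step, (4) gives

$$\Gamma_+-\Gamma=\Big(\frac{\beta\,\hat b\,b_W^T}\Delta-\frac{\hat v\,\bar v^T}\omega\Big)X_+^{-1},\qquad \Pi_+-\Pi=\big(\beta\Delta\,\hat r\,r_P^T-\omega\,\hat h\,\bar h^T\big)R_+^{-1}. \tag{23}$$

By (17), $\|\Gamma_+-\Gamma\|\le O(T^{-1})(\|\hat g\|+\|\hat v\|)$. Since

$$\hat g_+=-\theta\hat g+t\hat v-(\Gamma_+-\Gamma)a(u_{k+1})$$

and $|\theta|\le1-\tau$, we obtain

$$\|\hat g_+\|\le\big(1-\tau+O(T^{-1/2})\big)\|\hat g\|+O_T(\eta^9). \tag{24}$$

Similarly, (3) and (23) give

$$\hat p_+=\Big(1-\frac{\theta t\Delta}{G_+}\Big)\hat p-\big(\beta-\omega\bar h^TR_+^{-1}\bar p_+\big)\hat h-\big(\beta\Delta\,r_P^TR_+^{-1}\bar p_+\big)(t\hat p-\theta\hat h).$$

The coefficients of $\hat h$ are $O(1)$ by (14) and (17). Since $D^{-1}(r_P-t\bar p_+)=O(T^{-1})$, we have

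$$\Delta\,r_P^TR_+^{-1}\bar p_+=t\Delta\,\bar p_+^TR_+^{-1}\bar p_++O(T^{-2}).$$

The first term on the right is nonnegative and $O(T^{-1})$. So the total coefficient of $\hat p$ lies between $0$ and $1+O(T^{-3/2})$. With (22) this yields

$$\|\hat p_+\|\le\big(1+O(T^{-3/2})\big)\|\hat p\|+O_T(\eta^{-11}). \tag{25}$$

In one step, $\eta^9$ is multiplied by $e^{-0.45/T}$ and $\eta^{-11}$ by $e^{0.55/T}$. For large $T$ these factors exceed the coefficients in (24) and (25), respectively. We now fix such a $T$. Summing geometric series, we obtain

$$\hat g,\ \hat v,\ d\hat v/dt,\ \hat b=O_T(\eta^9),\qquad \hat p,\ \hat h,\ \hat r=O_T(\eta^{-11}). \tag{26}$$

By (17), $R_+^{-1}r_P$ and $R_+^{-1}\bar h$ are $O_T(\eta^{-2})$. Hence (23) gives

$$\Gamma_+-\Gamma=O_T(\eta^9),\qquad \Pi_+-\Pi=O_T(\eta^7). \tag{27}$$

(e) *Closing the induction.* By (26) and (27), $\Pi_k$ is bounded, and $\sigma_j=\Pi_k(\sigma_j)_P+O_T(\eta_j^7)$ for $j\le k$. Therefore

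$$\sigma_k=O_T(1),\qquad x_k=\Pi_k(x_k)_P+O_T(1)=O_T(1).$$

These are the bounds needed to fix $\chi$.

It remains to find $\nu$. Consider the Schur complements

$$\hat N=N-NE_WX^{-1}E_W^TN,\qquad \hat M=M-ME_PR^{-1}E_P^TM.$$

Among all matrices $(I-YE_W^T)N(I-YE_W^T)^T$, the least in the semidefinite order is $\hat N$, attained at $Y=\Gamma$. Apply this to $N_+$ with the old $\Gamma$ as $Y$, and argue likewise for $M_+$. Then (4) gives

$$\hat N_+\preceq\hat N+\hat b\hat b^T/\Delta,\qquad \hat M_+\preceq\hat M+\Delta\hat r\hat r^T .$$

By (26), both increments are $O_T(\eta^{-2})$. Hence $\|\hat N_j\|,\|\hat M_j\|\le K\eta_j^{-2}$ for $j\le k$, with a constant $K\ge1$ **independent of $n$**. Since $B-\hat N$ has rank at most 3 and $H-\hat M$ has rank at most 4, at most three eigenvalues of $B_j$ and four of $H_j$ exceed $K\eta_j^{-2}$.

Choose an integer $k_0\ge1$ with $e^{k_0/(10T)}\ge K$, and put $n_0=4k_0+14$. Each step changes $B$ and $H$ by matrices of rank at most two. Compare iteration $k$ with iteration $k-k_0$, or, if $k<k_0$, with $H_0$, which differs from $I$ by rank at most six. It follows that at most $4k_0+7$ eigenvalues of $H_k$ lie outside $[\eta_k^2,\eta_k^{-2}]$.

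The eigenvectors for the remaining eigenvalues span a space of dimension at least seven. This space contains a nonzero solution of the six linear conditions in (18). After normalization, that solution satisfies all of (18). The induction is complete.

(f) *The function.* By (27), $\Gamma_k$ has a limit $\Gamma_*$, and $\Gamma_k-\Gamma_*=O_T(\eta_k^9)$. Since $Np=0$, we have $\Gamma_k^T\sigma_k=0$, and so $\Gamma_*^T\sigma_k=O_T(\eta_k^9)$. Thus $\Gamma_*^Tx_k$ has a limit $y_*$, and

$$\Gamma_*^T(x_k+t\sigma_k)-y_*=O_T\big((1+t)\eta_k^9\big).$$

Define the smooth function

$$F(x)=a(x^{(3)})^T(\Gamma_*^Tx-y_*).$$

Let $S$ be the part of $\bigcup L_k$ in the support of $\chi$. On $S$ put $\psi=\tilde f-F$ and $\Psi=g(\cdot)-\nabla F$. By (16), at $x=x_k+t\sigma_k$,

$$\Psi=(\Gamma_k-\Gamma_*)a(x^{(3)})+(1-t)\hat g+t\hat v(t)-e_3\,a'(x^{(3)})^T(\Gamma_*^Tx-y_*).$$

On $S$ we have $t=O_T(\eta_k^{-1})$, because $\sigma_k^{(1)}=\eta_k$. Hence (26) gives

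$$d\Psi/dt=O_T(\eta_k^8)\qquad\text{on }S\cap L_k. \tag{28}$$

Let $x\in S\cap L_j$ and $y\in S\cap L_k$ with $j\le k$. Let $l_i=V_i/\eta_i$ be the parameter length of the piece of the path on $L_i$. By (5),

$$\sum_i\eta_i^2l_i\le\eta_j\sum_iV_i=O_T(\|x-y\|).$$

In particular, every point of the piece on $L_i$ lies within distance $O_T(\eta_i^{-2}\|x-y\|)$ of $x$. Now (6) and (28) give

$$e(x,y)=O_T(\eta_j^4\|x-y\|). \tag{29}$$

By (W2), $\psi$ has an extension with Lipschitz gradient. With $\tilde f=\psi+F$, formula (7) defines an admissible $f$ whose run is the one constructed. This proves the first assertion.

Now let the rule be finite. Keep in $S$ only the iterates and the points that the rule evaluates, so that each half-line carries finitely many points. For fixed $J$, the distances $\|x-y\|$ between distinct points with $j<J$ are then bounded away from zero, by the remark after Proposition 2.2. For $j\ge J$ we have (29). Hence (W3) applies and gives an admissible $f\in C^2$. The rule receives the same answers as before, so it produces the same run. ∎

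**Example.** On the lines described in Condition Q($\tau$), put $t=\alpha/\alpha^*$.

- The Wolfe conditions with constants $0<c_1<c_2<1$ read $1-c_2\le t\le2(1-c_1)$.
- The Goldstein conditions with constant $c_1<1/2$ read $2c_1\le t\le2(1-c_1)$.
- Armijo backtracking from $\alpha=1$, with constant $c_1$ and reduction factor $\kappa$, gives $2\kappa(1-c_1)\le t\le2(1-c_1)$.

So Theorem 3.2 applies, for every $\phi<1$, to Armijo backtracking and to every rule that enforces the Wolfe or Goldstein conditions, whatever else it tests.

On these lines the rule of [1] rejects the unit step, computes $\alpha^*$ by interpolation and accepts it. It is therefore a finite rule satisfying Q(1). Hence each of the DFP and BFGS methods, run with that rule, fails on some $C^2$ function with bounded level sets.

**Comment.** The functions above depend on the rule, and the dimension $n_0$ is large. Randomized rules, rules that increase $f$, and rules that evaluate $f$ off the search half-lines are not covered.

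For Lipschitz gradients we also leave two cases undecided. One is DFP with rules that violate Q(1). The other is $\phi<1$ with rules that violate every Q($\tau$), such as rules whose steps are vanishing fractions of the exact step. For such steps the vector $r=tp-\theta h$ in (4) loses its component along $p$, and our proof of (17) fails. Theorem 3.1 has neither of these two restrictions.
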